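# Why Do Capped Retries Save a Logarithmic Factor?

Claude

*Autonomous unpublished manuscript*

## Abstract

A reasoning system may check each of $N$ steps, try each step up to $R$ times, and abandon the task once some step has used all its attempts without passing. Liu et al. (2026) proved that the worst-case expected number of attempts has order $N+NR/\log(N+1)$, even when rejection probabilities depend arbitrarily on earlier steps. We give a simpler proof. Counting first attempts, second attempts, and so on writes the expected work as a sum of moments. Hölder's inequality bounds this sum, and its equality case supplies the matching lower bound. The argument has no case split and no threshold to tune. It also lowers the constant in the upper bound from 3 to the optimal value 1, and it extends to processes with a prescribed probability of abandoning the task.

## 1 Introduction

A system that keeps checked intermediate results needs to repeat only the step that was rejected. With $N$ steps and $R$ attempts per step, it reserves $NR$ attempts. How many it uses is less clear, because a wrongly accepted result can lead to states where almost every candidate is rejected.

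The main theorem of Liu et al. (2026, Theorem 2) answers this question with no assumption on the rejection probabilities. Their proof separates frequently and rarely rejected states at a threshold and bounds the two groups by different arguments. It then tunes the threshold and absorbs a leftover term with a calculus inequality.

We group attempts by their position within a step instead. Let $m_j$ be the expected number of steps whose first $j$ attempts are rejected. There are at most $N$ steps, so $m_0\le N$. At most one step sees $R$ rejections, so $m_R\le1$. The $m_j$ are moments of a single measure, so Hölder's inequality interpolates between these endpoints. The total number of attempts $W$ therefore satisfies

$$
\mathbb E[W]=\sum_{j=0}^{R-1}m_j\;\le\;\sum_{j=0}^{R-1}(N+1)^{1-j/R}\;\le\;N+\frac{NR}{\log(N+1)}.
\tag{1}
$$

A suitable constant rejection probability attains at least half of each term of the middle sum. Appendix A.2 gives the complete proof of both bounds and depends on no other result in this note.

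**Overview.**

(a) **A simpler proof.** We prove the work theorem for all $N,R\ge1$ and the full history-dependent class.

(b) **Sharper conclusions.** The same argument gives the exact leading asymptotics and the dependence on a failure target.

(c) **Reliability and cost.** For completeness, we also derive the reliability theorem and cost corollary of Liu et al. The constant in the corollary becomes independent of the failure target.

## 2 Preliminaries

We use the retry model of Liu et al. (2026). Logarithms are natural, and $0^0=1$.

### 2.1 Steps, Attempts, and Stopping

Fix integers $N,R\ge1$. Write $\mathcal F_t$ for the complete history before step $t\in\{1,\dots,N\}$. This history determines the indicator $I_t$ that the step is reached.

Given $\mathcal F_t$, the attempts at a reached step are independent and identically distributed. Each is rejected with probability $\rho_t\in[0,1]$, an arbitrary $\mathcal F_t$-measurable random variable. We put $\rho_t=0$ when $I_t=0$.

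The first accepted attempt completes the step. If $R$ attempts are rejected, the whole run ends; we call this event *exhaustion*. Let $W$ count the executed attempts, let $\mathcal P_{N,R}$ be the class of all such processes, and put

$$
V_{N,R}=\sup_{P\in\mathcal P_{N,R}}\mathbb E_P[W].
$$

An accepted state may be incorrect. The *accepted-state error* at a given history is the probability that a candidate is incorrect, conditional on its acceptance. Let $H_t$ be the event that steps $1,\dots,t$ all complete with correct states, where $H_0$ is the sure event. A history before step $t$ is *correct* if $H_{t-1}$ holds.

### 2.2 Hölder's Inequality

For a finite measure $\mu$ on $[0,1]$ with moments $m_j=\int x^j\,d\mu(x)$,

$$
m_j\le m_0^{\,1-j/R}\,m_R^{\,j/R},\qquad 0\le j\le R.
\tag{2}
$$

For $0<j<R$, this is Hölder's inequality for the functions $1$ and $x^j$ with exponents $R/(R-j)$ and $R/j$ (Hardy et al., 1952). The endpoint cases are identities. Equality holds when $\mu$ is concentrated at one point.

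## 3 Reliability and Work under a Retry Cap

Theorems 1 and 2 and Corollary 1 carry the same numbers as their counterparts in Liu et al. (2026). The simplification concerns Theorem 2.

### 3.1 Correct Completion

> **Theorem 1 (Reliability).** Suppose that at every correct history the rejection probability is at most $\rho<1$ and the accepted-state error is at most $\alpha<1$. Then
> $$\Pr(H_N)\ge[(1-\rho^R)(1-\alpha)]^N,$$
> and some such process gives equality. For $\rho,\delta\in(0,1)$, some finite cap ensures $\Pr(H_N)\ge1-\delta$ for all such processes exactly when $\alpha<1-(1-\delta)^{1/N}$.

The original proof is a product of conditional probabilities and needs no simplification. Appendix A.1 recalls it for use in Corollary 1.

### 3.2 Expected Work as a Sum of Moments

Both bounds on work are governed by the geometric sum

$$
G=\sum_{j=0}^{R-1}(N+1)^{1-j/R}=\sum_{k=1}^{R}(N+1)^{k/R}.
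$$

> **Theorem 2 (Worst-case work).** For all integers $N,R\ge1$, we have $G/2\le V_{N,R}\le G$. Consequently,
> $$\frac14\left(N+\frac{NR}{\log(N+1)}\right)\le V_{N,R}\le N+\frac{NR}{\log(N+1)}.\tag{3}$$

The upper bound is the chain (1). For the lower bound, a constant rejection probability makes (2) an equality, and the right constant gives $\mathbb E[W]=G\cdot\Pr(\text{exhaustion})\ge G/2$. The logarithm appears because $G$ is a Riemann sum for $\int_0^R(N+1)^{x/R}\,dx$. Appendix A.2 gives the proof.

Liu et al. obtain the same lower bound as (3) and the upper bound $N+3NR/\log(N+1)$.

**Example: 100 steps and 12 attempts.** The reserved budget is 1,200 attempts, and the earlier upper bound is about 880. Theorem 2 shows that every process uses at most $G<314$ attempts in expectation.

### 3.3 Failure Targets and Cost

The stopping rule enters the upper bound only through $m_R\le1$. If exhaustion has probability at most $\delta$, we can use $m_R\le\delta$ instead. Let $V_{N,R}(\delta)$ be the supremum of $\mathbb E[W]$ over the processes with this property, and put

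$$
G_\delta=\frac{N}{1-(1+N/\delta)^{-1/R}}.
$$

Summing the geometric series shows that $G_1=G$.

> **Proposition 1 (Prescribed exhaustion probability and sharpness).** For all $N,R\ge1$ and $\delta\in(0,1]$,
> $$\frac14\left(N+\frac{NR}{\log(1+N/\delta)}\right)\le\frac{G_\delta}{1+\delta}\le V_{N,R}(\delta)\le G_\delta\le N+\frac{NR}{\log(1+N/\delta)}.\tag{4}$$
> If $N\ge2$ and $\ell=\log(N+1)$, then also
> $$1-\frac{1+\log\ell}{\ell}\le\frac{V_{N,R}}{G}\le1.\tag{5}$$

Thus $V_{N,R}/G\to1$ as $N\to\infty$, uniformly in $R$. Appendix A.3 proves the proposition and shows that neither coefficient in the upper bound of (3) can be reduced.

> **Corollary 1 (Cost of reliable completion).** Let $\delta\in(0,1)$, $c\in[0,1)$ and $h\in(0,1]$. Suppose that every correct history has acceptance probability at least $h$ and accepted-state error at most $c\delta/N$. Take
> $$R=\left\lceil\frac1h\log\frac{N}{(1-c)\delta}\right\rceil.$$
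> Then $\Pr(H_N)\ge1-\delta$ and
> $$\mathbb E[W]\le K_c\,\frac Nh,\qquad K_c=2+\frac{1-\log(1-c)}{\log2}.$$
> If no attempt costs more than $g$, the expected total cost is at most $K_cNg/h$. Some process satisfying the hypotheses has $\mathbb E[W]\ge(1-\delta)N/h$.

The original corollary holds $\delta$ fixed. Since $K_c$ does not involve $\delta$, the failure target here may decrease with $N$ at any rate (Appendix A.4).

## 4 Related Work

**Reuse of intermediate results.** The model, Theorem 1, and the orders of growth in Theorem 2 and Corollary 1 are due to Liu et al. (2026). Theirs is the only earlier proof of Theorem 2 that we know. We keep two of its ideas: exhaustion can occur at most once in a run, and the constant rejection probability $(N+1)^{-1/R}$ witnesses the lower bound. Our contribution is to connect these by moment interpolation.

**Retries and mixtures.** Log-convexity of moments is classical (Hardy et al., 1952). In reliability theory it underlies the decreasing failure rate of mixtures of memoryless lifetimes (Barlow and Proschan, 1965). For a single task of random difficulty, Huang (2026) writes the cost of capped retries as a sum of moments and proves that marginal cost is monotone, which is a form of the same log-convexity. Guo et al. (2026, Theorem 7) compare nonincreasing success probabilities with constant ones to bound a competitive ratio for a single task. We apply the moment viewpoint to all the steps visited by one stopped run.

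**Start-up tests.** As Liu et al. observe, stopping after a given number of total successes or consecutive failures is a standard start-up demonstration test. Balakrishnan et al. (2014) survey such tests under independent, Markov and exchangeable trial laws.

## 5 Discussion

**What the proof removes.** The earlier upper bound begins with $\mathbb E[W]\le N/(1-\theta)+R\theta^{-R}$, obtained by treating states with $\rho_t\le\theta$ and $\rho_t>\theta$ separately. It selects $\theta=(N+1)^{-1/(2R)}$ and estimates the first term by an exponential inequality. It then differentiates an auxiliary function to absorb the second term, $R\sqrt{N+1}$. The lower bound is a separate computation with its own estimates.

Here one application of (2) replaces the split, the threshold and the absorption. The lower bound comes from the same moments, and one comparison of a sum with an integral serves both directions.

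**Where the logarithm comes from.** Over $R$ positions, the bound on $m_j$ falls geometrically from $N+1$ to $1$. It therefore loses a factor $e$ every $R/\log(N+1)$ positions. Beyond the first attempt, this is the order of the number of attempts available to an average step.

## 6 Conclusion

The expected work of a capped retry process is a sum of moments whose endpoints are the number of steps reached and the probability of exhaustion. Interpolating between them proves the work theorem and gives its sharp leading constant.

## Limitations

The bounds use the execution rules of the original theorem. If feedback changes the rejection probability within a step, the $m_j$ need not be moments. If the run continues after exhaustion, $m_R$ can exceed one. Liu et al. note that either change allows $NR$ attempts. We report no experiments and do not assess whether language models follow these rules.

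## AI Use Statement

An AI system developed the proofs and wrote this note. The proofs have not been formally verified.

## Appendix A. Proofs

### A.1 Correct Completion

*Proof of Theorem 1 (following Liu et al.).* Consider a correct history with rejection probability $q\le\rho$ and accepted-state error $a\le\alpha$. The step completes correctly with probability

$$
\sum_{j=0}^{R-1}q^j(1-q)(1-a)=(1-q^R)(1-a).
$$

Hence $\Pr(H_t)\ge(1-\rho^R)(1-\alpha)\Pr(H_{t-1})$, with equality if $q=\rho$ and $a=\alpha$ at every history. Iterating gives the bound and its attainment.

For $0<\rho<1$, the bound increases strictly with $R$ to the limit $(1-\alpha)^N$. It reaches $1-\delta$ at a finite $R$ exactly when $(1-\alpha)^N>1-\delta$. ∎

### A.2 Worst-Case Work

*Proof of Theorem 2.*

**Step 1: Count attempts by position.** For $0\le j\le R$, put

$$
m_j=\mathbb E\sum_{t=1}^N I_t\,\rho_t^{\,j}.
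$$

By conditioning on $\mathcal F_t$, this is the expected number of reached steps whose first $j$ attempts are rejected. For $j<R$, these are exactly the steps that execute attempt $j+1$. For $j=R$, such a step ends the run, so there is at most one. Therefore

$$
\mathbb E[W]=\sum_{j=0}^{R-1}m_j,\qquad m_0\le N,\qquad m_R=\Pr(\text{exhaustion})\le1.
\tag{6}
$$

**Step 2: Interpolate.** The $m_j$ are the moments of the finite measure $\mu(A)=\mathbb E\sum_t I_t\mathbf 1\{\rho_t\in A\}$ on $[0,1]$. By (2) and (6),

$$
m_j\le m_0^{\,1-j/R}m_R^{\,j/R}\le(N+1)^{1-j/R}.
$$

Summing over $j<R$ gives $\mathbb E[W]\le G$.

**Step 3: Take the equality case.** Let every reached step have rejection probability $q=(N+1)^{-1/R}$. Then

$$
m_j=m_0q^j=m_R(N+1)^{1-j/R},
$$

so $\mathbb E[W]=m_RG$. Since $(1+1/N)^N\ge2$, the exhaustion probability is

$$
m_R=1-(1-q^R)^N=1-(1+1/N)^{-N}\ge\tfrac12.
$$

Thus $V_{N,R}\ge G/2$.

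**Step 4: Compare with an integral.** The function $x\mapsto(N+1)^{x/R}$ increases from $1$ to $N+1$ on $[0,R]$. Its right and left Riemann sums with unit spacing are $G$ and $G-N$. Hence

$$
G-N\le\int_0^R(N+1)^{x/R}\,dx=\frac{NR}{\log(N+1)}\le G.
$$

Adding $N$ and using $N\le G$ gives $G\le N+NR/\log(N+1)\le2G$, which proves (3). ∎

### A.3 Prescribed Exhaustion Probability and Sharpness

*Proof of Proposition 1.* Put $M=1+N/\delta$. Summing the geometric series gives $G_\delta=\delta\sum_{j=0}^{R-1}M^{1-j/R}$.

**Step 1: Upper bound.** We have $m_0\le N\le\delta M$ and $m_R\le\delta$. Inequality (2) gives $m_j\le\delta M^{1-j/R}$, so $\mathbb E[W]\le G_\delta$.

**Step 2: Lower bound.** Take the constant rejection probability $q=M^{-1/R}$. Then $m_j=m_RM^{1-j/R}$, so $\mathbb E[W]=m_RG_\delta/\delta$. This process is admissible because $m_R=m_0/M\le\delta$. Since $(1+\delta/N)^N\ge1+\delta$,

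$$
m_R=1-(1+\delta/N)^{-N}\ge\frac{\delta}{1+\delta}.
$$

Thus $V_{N,R}(\delta)\ge G_\delta/(1+\delta)$.

**Step 3: Integral comparison.** The function $x\mapsto\delta M^{x/R}$ increases from $\delta$ to $N+\delta$ on $[0,R]$. Its right and left Riemann sums are $G_\delta$ and $G_\delta-N$, and its integral is $NR/\log M$. As before, $G_\delta\le N+NR/\log M\le2G_\delta$. Together with $1+\delta\le2$, this proves (4).

**Step 4: Asymptotic equality.** Put $L=\log M$, so that $\ell\le L\le\ell+\log(1/\delta)$. The function $u\mapsto1-e^{-u/R}$ is concave and vanishes at zero, so

$$
\frac{G_\delta}{G}=\frac{1-e^{-\ell/R}}{1-e^{-L/R}}\ge\frac{\ell}{L}.
$$

For $N\ge2$ we have $\ell>1$ and may take $\delta=1/\ell$. Since $V_{N,R}\ge V_{N,R}(\delta)$,

$$
\frac{V_{N,R}}{G}\ge\frac{1}{1+1/\ell}\cdot\frac{1}{1+(\log\ell)/\ell}\ge1-\frac{1+\log\ell}{\ell}.
$$

The upper bound in (5) is part of Theorem 2. ∎

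**Optimal coefficients.** Suppose that $V_{N,R}\le aN+bNR/\ell$ for all $N$ and $R$. Since $V_{N,1}=N$, letting $N\to\infty$ gives $a\ge1$. Next combine (5) with $G\ge NR/\ell$ and divide by $NR/\ell$. Letting $R\to\infty$ and then $N\to\infty$ gives $b\ge1$.

### A.4 Cost of Reliable Completion

*Proof of Corollary 1.* The choice of $R$ gives $(1-h)^R\le e^{-hR}\le(1-c)\delta/N$. By Theorem 1,

$$
\Pr(H_N)\ge\left[\Bigl(1-\frac{(1-c)\delta}{N}\Bigr)\Bigl(1-\frac{c\delta}{N}\Bigr)\right]^N\ge\Bigl(1-\frac\delta N\Bigr)^N\ge1-\delta.
$$

Exhaustion is disjoint from $H_N$, so it has probability at most $\delta$ and (4) applies. Put $L=\log(1+N/\delta)\ge\log2$. Since $h\le1$, we have $hR\le L+1-\log(1-c)$. Therefore

$$
\mathbb E[W]\le N+\frac{NR}{L}\le\frac Nh\left(2+\frac{1-\log(1-c)}{\log2}\right).
$$

The total cost is at most $gW$ on every path, which gives the cost bound.

Finally, let every attempt be accepted with probability $h$, and let every accepted state be correct. Then $m_j=m_0(1-h)^j$, so (6) gives $h\,\mathbb E[W]=m_0-m_R$. The right side is the expected number of completed steps, which is at least $N\Pr(H_N)\ge(1-\delta)N$. ∎
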